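# The Information Dimension of the G-Normal Distribution and the Limits of Gaussian Coding under Sublinear Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-normal distribution with variance interval $[\underline\sigma^2,\overline\sigma^2]$ is the Gaussian law of nonlinear expectation theory. For $0<\underline\sigma<\overline\sigma$, we show that its coding limits under the minimum error and minimum distortion criteria are governed by a fractional dimension $d\in(0,1)$, which depends only on $\rho=\underline\sigma/\overline\sigma$. The rate-distortion function is $\frac d2\log(\overline\sigma^2/D)+O(1)$ for $0<D\le\overline\sigma^2$. At fixed power, the capacity of a channel with G-normal noise and additional thermal noise of variance $N\to0$ is $\frac{1-d}2\log(\overline\sigma^2/N)+O(1)$. Under the maximum criteria, Shannon's formulas hold with variance $\overline\sigma^2$. The number $d$ is also the least Hausdorff dimension of a set of positive G-normal upper probability. It is universal: a sum of $n$ bounded, integer-valued, centered IID variables with the same variance interval has least entropy $(\frac d2+o(1))\log n$. We do not obtain $d$ in closed form. We prove that $d\ge4\rho/(1+\rho)^2$, that this gives the correct order of $1-d$ as $\rho\to1$, and that $d\sim c_*\rho\log(1/\rho)$ as $\rho\to0$, with an explicit constant $c_*\approx1.043$.

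## I. Introduction

### A. Motivation

Lang, Yang, Zhang and Ma [1] proposed an information theory in which sources and noises are defined on a sublinear expectation space. A code then has a maximum and a minimum error probability, so each coding problem has two versions. Their theorems treat discrete alphabets, and those for the minimum criteria are achievability statements. They also argue that such a model is more than a class of classical models with an unknown parameter.

The natural test of this program is the Gaussian case. Peng's central limit theorem [3] says that a sum of many small centered disturbances with uncertain variance is approximately G-normal. This law already serves as a noise model in detection problems [4], [5]. What becomes of Shannon's formulas for the Gaussian channel and the Gaussian source?

One would expect them to hold with the largest variance under the maximum criteria, and roughly with the smallest variance under the minimum criteria. We prove the first expectation. The second fails by an unbounded amount, however short the variance interval is. The reason is that the family of laws representing a G-normal variable contains fractal laws. The main task of this paper is to determine how thin these laws can be.

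### B. Related Work in Information Theory and Probability

The work in [1] is continued in [2], again for discrete sources. The robustness of Gaussian codes is classical, both for channels [6] and for sources [7]. The noise in [6] is independent of the code, whereas here its law may depend on the codebook, the message and the past. Our proof for the maximum error criterion passes from list decoding and minimum distance to unique decoding. Pernice, Sprumont and Wootters [8] proved an implication of this kind for the $q$-ary symmetric channel. For a single law, the information dimension is due to Rényi [9], and its relation to the rate-distortion function to Kawabata and Dembo [10].

The closest earlier results concern diffusions. Fabes and Kenig [11] and Safonov [12] constructed uniformly elliptic one-dimensional diffusions whose law at a fixed time is singular. Such examples already point to an infinite capacity, but they do not identify the extremal dimension or the rate of divergence. A second line of work bounds the probability that a controlled martingale ends in one short interval [14]–[16]. That probability has an anomalous exponent, which comes from self-similar solutions of the Barenblatt equation [13]. These estimates give a positive lower bound on the dimension. They concern the heaviest interval, whereas coding limits depend on where most of the mass lies. To our knowledge, the least entropy and the least dimension over the G-normal family have not been studied.

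### C. Novel Contributions

Throughout, $0<\underline\sigma<\overline\sigma$, $\rho=\underline\sigma/\overline\sigma$, and logarithms are natural.

1. We prove that the least entropy of a G-normal variable at resolution $2^{-n}\overline\sigma$ is $nd\log2+O(1)$, and that one law attains this at all resolutions. The same $d=d(\rho)$ is the least Hausdorff dimension of a set of positive upper probability.

2. With $k=(1-\rho)/(1+\rho)$, we prove $1-k^2\le d<1$. As $\rho\to1$, we show $1-d\ge(0.71-o(1))k^2$. As $\rho\to0$, we find the exact asymptotics $d\sim c_*\rho\log(1/\rho)$.

3. We prove an entropic central limit theorem. Sums of bounded, integer-valued, centered IID variables have least entropy $(\frac d2+o(1))\log n$, with $d$ determined by the variance interval alone.

4. We prove direct and converse coding theorems for the G-normal channel and source. They are exact under the maximum criteria. Under the minimum criteria they are tight up to an additive constant depending only on $\rho$, when the power is at least $\overline\sigma^2$ and the thermal noise and the distortion are at most $\overline\sigma^2$.

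### D. Organization

Section II recalls the facts we use from nonlinear expectation theory, and Section III defines the models. Section IV states the main results. Section V gives examples, and Section VI concludes. Appendix A explains the mechanism informally, and Appendices B–E contain the proofs.

## II. Basic Notions of Nonlinear Expectation Theory

A sublinear expectation $\mathbb E$ is a monotone, constant-preserving, subadditive and positively homogeneous functional. Its conjugate is $\mathcal E[X]=-\mathbb E[-X]$. A variable $Y$ is independent of $X$ if $\mathbb E[\varphi(X,Y)]=\mathbb E[\mathbb E[\varphi(x,Y)]_{x=X}]$ for all Lipschitz $\varphi$. A sequence is IID if its terms are identically distributed and each is independent of its predecessors. We write $E$ and $\Pr$ for expectation and probability under a single law.

By rescaling we assume from now on that
$$\overline\sigma=1,\qquad\underline\sigma=\rho\in(0,1).$$

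**Definition 1.** A process $(X_t)_{0\le t\le1}$ on a filtered probability space is *admissible* if
$$X_t=X_0+\int_0^t\sigma_s\,dB_s,$$
where $X_0$ is $\mathcal F_0$-measurable, $B$ is a Brownian motion, and $\sigma$ is progressively measurable with values in $[\rho,1]$. We denote by $\mathcal G$ the set of laws of $X_1$ for admissible processes with $X_0=0$.

**Theorem 1** ([18], [19]). *A G-normal variable $Z$ with variance interval $[\rho^2,1]$ satisfies $\mathbb E[\varphi(Z)]=\sup_{\mu\in\mathcal G}\int\varphi\,d\mu$ for every Lipschitz $\varphi$.*

The reader may take this as the definition of $Z$. The set $\mathcal G$ is convex, since we may randomize at time $0$. It is also weakly compact. Indeed, the admissible laws started at $0$ are tight and have bounded fourth moments. They are characterized by requiring $X_t$ to be a continuous martingale, $X_t^2-\rho^2t$ a submartingale and $X_t^2-t$ a supermartingale, and these properties pass to the limit. Hence $\mathcal G$ is the largest family that represents $Z$. For Borel sets $A$ we put $V(Z\in A)=\sup_{\mu\in\mathcal G}\mu(A)$.

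**Theorem 2** (Peng [3]). *Let $\xi_1,\xi_2,\dots$ be bounded and IID, with*
$$\mathbb E[\xi_1]=\mathcal E[\xi_1]=0,\qquad\mathbb E[\xi_1^2]=1,\qquad\mathcal E[\xi_1^2]=\rho^2.\tag{1}$$
*Let $S_n=\xi_1+\dots+\xi_n$. Then $\mathbb E[\varphi(S_n/\sqrt n)]\to\mathbb E[\varphi(Z)]$ for every Lipschitz $\varphi$.*

## III. Establishment of the G-Normal Communication Model

Consider a finite sequence in which each variable is independent of its predecessors. It is represented by all joint laws under which the conditional law of each variable, given its predecessors, lies in the largest family representing that variable. Maximum and minimum probabilities, expectations and entropies are suprema and infima over these joint laws. Thus $\hat H=\sup H$ is the nonlinear entropy of [1], and we write $\check H=\inf H$.

**Definition 2.** Let $Q_n(u)=\lfloor2^nu\rfloor$. The *entropy at resolution $2^{-n}$* of a real random variable $U$ with law $\mu$ is
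$$H_n(U)=H_n(\mu)=H(Q_n(U)).$$

**Definition 3.** The *G-normal channel* is
$$Y_i=x_i(\mathsf M)+Z_i+T_i,\qquad i=1,\dots,n.$$
The message $\mathsf M$ is uniform, and every codeword satisfies $\|x\|^2\le nP$. Each $Z_i$ is G-normal, and each $T_i$ is a classical centered Gaussian variable of variance $N\ge0$. Each term of $\mathsf M,Z_1,T_1,\dots,Z_n,T_n$ is independent of its predecessors. The capacities $C^{\max}(P,N)$ and $C^{\min}(P,N)$ are the suprema of the rates of deterministic codes whose maximum, respectively minimum, error probability tends to zero.

**Definition 4.** The *G-normal source* is an IID G-normal sequence with mean squared error distortion. The functions $R^{\max}(D)$ and $R^{\min}(D)$ are the infima of the rates of fixed-length codes whose maximum, respectively minimum, expected distortion is asymptotically at most $D$.

## IV. Main Results

In this section $K$ denotes a finite constant depending only on $\rho$.

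### A. The Dimension of the G-Normal Distribution

**Theorem 3.** *There are a number $d=d(\rho)$ and a law $\mu^*\in\mathcal G$ such that, for all $n\ge0$ and all $\mu\in\mathcal G$,*
$$H_n(\mu)\ge nd\log2-K,\qquad H_n(\mu^*)\le nd\log2+K.$$

*Proof*: See Appendix B. ∎

**Theorem 4.** *Every Borel set $A$ of Hausdorff dimension less than $d$ satisfies $V(Z\in A)=0$. There is a Borel set $A$ of Hausdorff dimension $d$ with $V(Z\in A)=1$.*

*Proof*: See Appendix B. ∎

To describe the size of $d$, we use the rescaled Dawson function
$$F(w)=e^{-w^2/2}\int_0^we^{v^2/2}\,dv.$$
It has a unique maximizer $w_*\approx1.307$ on $(0,\infty)$. Put $c_*=\sqrt{2/\pi}\,w_*\approx1.043$.

**Theorem 5.** *The function $d(\rho)$ is nondecreasing. With $k=(1-\rho)/(1+\rho)$, the following hold.*

1) *For every $\rho\in(0,1)$,*
$$\frac{4\rho}{(1+\rho)^2}=1-k^2\le d(\rho)<1.$$

2) *As $\rho\to1$,*
$$0.71\le\liminf\frac{1-d(\rho)}{k^2}\le\limsup\frac{1-d(\rho)}{k^2}\le1.$$

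3) *As $\rho\to0$,*
$$d(\rho)=c_*\,\rho\left(\log\frac1\rho+O\Big(\log\log\frac1\rho\Big)\right).$$

*Proof*: See Appendix C. ∎

**Remark 1.** Theorems 4 and 5 apply to the law at a fixed positive time of any driftless one-dimensional diffusion with volatility in $[\rho,1]$. No such law charges a set of dimension below $1-k^2$. This has the same form as the dimension bound for quasisymmetric maps in [17], although the proofs are unrelated.

### B. Entropy of Sums of Discrete Sources

The same constant appears for finite alphabets in discrete time.

**Theorem 6.** *Let $\xi_1,\xi_2,\dots$ be IID, take values in a finite set of integers, and satisfy (1). Then*
$$\hat H(S_n)=\frac12\log n+O(1),\qquad\check H(S_n)=\Big(\frac{d(\rho)}2+o(1)\Big)\log n.$$
*The same holds for any variance interval $[\underline\sigma^2,\overline\sigma^2]$ with $\underline\sigma/\overline\sigma=\rho$.*

*Proof*: See Appendix D. ∎

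### C. Channel Coding with G-Normal Noise

**Theorem 7.** *Let $P>0$.*

1) *For every $N\ge0$,*
$$C^{\max}(P,N)=\frac12\log\Big(1+\frac P{1+N}\Big).$$

2) *For $0<N\le1$,*
$$\frac12\log P-K\ \le\ C^{\min}(P,N)-\frac{1-d}2\log\frac1N\ \le\ \frac12\log(1+P)+K.$$

3) *$C^{\min}(P,0)=\infty$.*

*Proof*: See Appendix E. ∎

### D. Source Coding with Distortion

**Theorem 8.** *For $0<D\le1$,*
$$R^{\max}(D)=\frac12\log\frac1D,\qquad\Big|R^{\min}(D)-\frac d2\log\frac1D\Big|\le K.$$

*Proof*: See Appendix E. ∎

**Remark 2.** Under the minimum criteria, the direct parts use only classically independent copies of $\mu^*$, independent of the message. The converses allow the law of each symbol to depend on the message and the past. The bounds therefore hold for every model between these two.

## V. Application Examples

### A. A Ternary Uncertain-Distribution Source

Let $\xi_i$ equal $1$ and $-1$ with probability $q/2$ each, and $0$ otherwise, where $q\in[\rho^2,1]$ is uncertain. Suppose first that the values $q_1,\dots,q_n$ are fixed in advance, as for a compound or an arbitrarily varying source. The Kolmogorov–Rogozin inequality [24] bounds every atom of $S_n$ by $O(n^{-1/2})$. Hence $H(S_n)\ge\frac12\log n-O(1)$ for every choice.

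For the IID source under sublinear expectation, Theorem 6 gives the strictly smaller coefficient $d/2$. When $\rho^2=1/2$, for example, $0.97\le d<1$. Thus the two models differ in the leading term, already on three letters.

### B. Distinction Between G-Normal Noise and a Class of Gaussian Noises

Replace $\mathcal G$ by the centered Gaussian laws with variance in $[\rho^2,1]$, together with their mixtures. The variance may still depend on the message and the past. Each symbol now has conditional differential entropy at least $\frac12\log(2\pi e\rho^2)$. Fano's inequality and the Shannon lower bound then give
$$C^{\min}(P,N)\le\frac12\log\frac{P+1+N}{\rho^2+N},\qquad R^{\min}(D)\ge\frac12\log\frac{\rho^2}D.$$
By Theorems 7 and 8, the G-normal limits depart from these by an unbounded amount as $N\to0$ or $D\to0$.

## VI. Conclusion

Under the maximum criteria, G-normal channels and sources have the limits of their worst Gaussian member. Under the minimum criteria, their limits are governed by the dimension $d(\rho)$, which also controls the entropy of sums of discrete variables. We have determined $d$ asymptotically as $\rho\to0$, and $1-d$ within a factor $0.71$ as $\rho\to1$. A closed form for $d$ remains open, as does the existence and value of $\lim_{\rho\to1}(1-d)/k^2$.

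## Appendix A: Why the Dimension Drops—An Intuitive Explanation

This appendix is not used in the proofs. A martingale cannot drift toward a target, but it can slow down near the target and speed up elsewhere. When time $4^{-m}$ remains, doing so makes the $m$-th binary digit of $X_1$ somewhat predictable. The gain recurs at every scale, which lowers the dimension.

For small $\rho$, the process can stay near one target over many scales. It escapes at rate about $c_*\rho$ per unit of logarithmic scale. Describing the scale of each escape costs about $\log(1/\rho)$ nats. The product of these two numbers is the formula in Theorem 5.

## Appendix B: Proofs of Theorems 3 and 4

**Lemma 1.** *Let $U,U'$ be integrable random variables and $m\ge0$.*

(a) *$H_m(U)\le2+2^mE|U|$, and $H(Q_m(U)\mid Q_m(U'))\le2+2^mE|U-U'|$.*

(b) *$|H_m(U+x)-H_m(U)|\le\log2$ for every real $x$.*

(c) *Let $T$ be centered Gaussian and independent of $U$, with standard deviation $\epsilon\in(2^{-m-1},2^{-m}]$. Then the differential entropy satisfies $|h(U+T)-H_m(U)-\log\epsilon|\le4$.*

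*Proof.* Since $\sum_{j\in\mathbb Z}e^{-1-|j|}\le1$, every integer variable $J$ satisfies $H(J)\le1+E|J|$. Applying this to $Q_m(U)$ and to $Q_m(U)-Q_m(U')$ gives (a). For (b), the difference $Q_m(U+x)-Q_m(U)$ takes at most two values. For (c), part (a) gives
$$h(U+T)\le H_m(U+T)-m\log2\le H_m(U)+3+\log(2\epsilon)$$
and
$$h(U+T)=h(T)+I(U;U+T)\ge\log\epsilon+H_m(U)-3.\qquad\blacksquare$$

We use two sequences:
$$\ell_n=\inf_XH_n(X_1),\qquad g_n=\sup_\nu\ \inf_{X:\,X_0\sim\nu}H_n(X_1).$$
Here $X$ is admissible, and $\nu$ ranges over the laws on $[0,1)$. Conditioning on $X_0$ shows that deterministic initial values suffice in $\ell_n$. By Lemma 1,
$$\ell_n\le\inf_{\mu\in\mathcal G}H_n(\mu)\le\ell_n+\log2,\qquad\ell_n\le g_n\le4+n\log2.\tag{2}$$

Admissibility is preserved by Brownian rescaling, by conditioning on the past, and by concatenation; see [20, Chs. 1 and 6]. With $t=1-4^{-m}$, this has two consequences.

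- **Conditioning.** Given any $\mathcal F_t$-measurable event or variable, $Q_{m+n}(X_1)$ has conditional entropy at least $\ell_n$.
- **Restarting.** On any event $A\in\mathcal F_t$, we can redefine $X$ after time $t$ so that $H(Q_{m+n}(X_1)\mid Q_m(X_t),A)\le g_n+1$. To do so, apply the definition of $g_n$ to the law of $2^mX_t-j$ on each event $A\cap\{Q_m(X_t)=j\}$.

**Proof of Theorem 3:**

*Step 1: superadditivity.* Let $X$ be admissible with deterministic $X_0$, and let $t=1-4^{-m}$. We condition on $X_t$ and use Lemma 1(a) with $E|X_1-X_t|\le2^{-m}$. This gives
$$H_{m+n}(X_1)\ \ge\ I(Q_m(X_1);X_t)+\ell_n\ \ge\ H_m(X_1)-3+\ell_n.\tag{3}$$
Hence $\ell_n-3$ is superadditive. By Fekete's lemma, $d:=\lim\ell_n/(n\log2)$ exists, and
$$\ell_n\le nd\log2+3.\tag{4}$$

*Step 2: subadditivity.* Given $\nu$, choose $X$ with $X_0\sim\nu$ and $H_m(X_1)\le g_m+1$. At $t=1-4^{-m}$, Lemma 1(a) gives $H_m(X_t)\le g_m+4$. Restarting at $t$ shows that $g_{m+n}\le g_m+g_n+5$. Fekete's lemma and $g_n\ge\ell_n$ now give
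$$g_n+5\ge nd\log2.\tag{5}$$

*Step 3: the initial law costs only a constant.* Fix $\nu$ and $n\ge1$. By (2), there is an admissible $X^*$ with $X^*_0=0$ and $H_n(X_1^*)\le\ell_n+1$. Take $X_0\sim\nu$ independently. Let $\tau$ be the first time at which $X^*$ reaches $X_0/2$. Define the mirror coupling
$$X_t=X_0-X_t^*\quad(t\le\tau),\qquad X_t=X_t^*\quad(t>\tau).$$
This process is admissible. Let $A=\{\tau\le3/4\}$ and $p=\Pr(A)$. The process $X^*$ is a Brownian motion run with a clock of speed at least $\rho^2$. Therefore
$$p\ge p_0:=\Pr\Big(\max_{s\le3\rho^2/4}B_s\ge\tfrac12\Big)>0.$$

On $A^c$, restart $X$ at time $3/4$. We have $H(1_A)\le1$, and $H_1(X_{3/4})\le6$ by Lemma 1(a). Thus
$$H_n(X_1)\le7+p\,H(Q_n(X_1^*)\mid A)+(1-p)(g_{n-1}+1).$$
On the other hand, conditioning gives
$$\ell_n+1\ge p\,H(Q_n(X_1^*)\mid A)+(1-p)\ell_{n-1}.$$
Combining these inequalities and taking the supremum over $\nu$, we obtain
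$$g_n-\ell_n\le9+(1-p_0)(g_{n-1}-\ell_{n-1}).$$
Since $g_0\le4$, it follows that $g_n-\ell_n\le9/p_0$ for all $n$. With (4) and (5), this yields
$$\ell_n=nd\log2+O(1),\qquad g_n=nd\log2+O(1),\tag{6}$$
with constants depending only on $\rho$. The first inequality of the theorem follows.

*Step 4: one law for all resolutions.* Choose $\mu_n\in\mathcal G$ with $H_n(\mu_n)\le\ell_n+1$. For $m\le n$, (3) and (6) give
$$H_m(\mu_n)\le\ell_n-\ell_{n-m}+4\le md\log2+K.$$
A subsequence of $(\mu_n)$ converges weakly to some $\mu^*\in\mathcal G$. The second moments are bounded, so the laws can be coupled to converge in $L^1$. Lemma 1(a) gives $H_m(\mu^*)\le md\log2+K+2$ for every $m$. ∎

**Proof of Theorem 4:**

Let $\mu\in\mathcal G$ be the law of $X_1$. Write $I_n(z)$ for the dyadic interval of length $2^{-n}$ containing $z$. We claim that
$$\liminf_{n\to\infty}\frac{-\log\mu(I_n(X_1))}{n\log2}\ge d\quad\text{almost surely}.\tag{7}$$

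Fix $m\ge1$ and define
$$t_j=1-4^{-jm},\qquad U_j=Q_{jm}(X_{t_j}),\qquad\zeta_j=2^{jm}|X_{t_{j+1}}-X_{t_j}|.$$
Then $E[\zeta_j^2\mid\mathcal F_{t_j}]\le1$. Let $\pi$ denote the mass functions of the process $(U_j)$, and put $\iota_j=-\log\pi(U_j\mid U^{j-1})$. Conditioning and Lemma 1(a) give
$$E[\iota_j\mid U^{j-1}]\ge\ell_m-3.$$

The second moments of the $\iota_j$ are bounded in $j$. To see this, let an integer variable $J$ have mass function $q$. Separating the values with $q(i)\ge e^{-|i|}$ from the others shows that $E[\log^2q(J)]\le EJ^2+O(1)$. Apply this conditionally to $J=U_j-2^mU_{j-1}$, which satisfies $|J|\le2^m(\zeta_{j-1}+2)$.

The strong law for martingales now gives, almost surely,
$$\liminf_{r\to\infty}\frac{-\log\pi(U^r)}r\ge\ell_m-3,\qquad\sum_{j=1}^r\zeta_j\le2r\quad\text{for all large }r.\tag{8}$$
Moreover, $|U_j-Q_{jm}(X_1)|\le1+\sum_{i\ge0}2^{-i}\zeta_{j+i}$. So for large $r$,
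$$\sum_{j=1}^r|U_j-Q_{jm}(X_1)|\le5r+4.\tag{9}$$

Consider the subprobability mass function
$$q_r(u^r)=\int\prod_{j=1}^re^{-1-|u_j-Q_{jm}(z)|}\,\mu(dz).$$
Since $E[q_r(U^r)/\pi(U^r)]\le1$, the Borel–Cantelli lemma gives $q_r(U^r)\le r^2\pi(U^r)$ for large $r$. Restricting the integral to $I_{rm}(X_1)$ and using (9) gives
$$q_r(U^r)\ge\mu(I_{rm}(X_1))\,e^{-6r-4}.$$
By (8) and monotonicity in $n$, the limit inferior in (7) is at least $(\ell_m-9)/(m\log2)$. Letting $m\to\infty$ proves (7).

Billingsley's lemma [21, Sec. 1.4] states two facts about this limit inferior. A set of positive measure on which it is at least $d$ has dimension at least $d$. The set on which it is at most $d$ has dimension at most $d$. The first fact proves the first assertion of the theorem. For $\mu^*$, Theorem 3 and Fatou's lemma show that the limit inferior has mean at most $d$. By (7) it equals $d$ almost surely, which proves the second assertion. ∎

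## Appendix C: Proof of Theorem 5

The set $\mathcal G$ shrinks as $\rho$ increases, so $d$ is nondecreasing. The strict inequality $d<1$ therefore follows from statement 2). We prove the remaining four bounds in turn.

**The bound $d\ge1-k^2$.** Let $X$ be admissible with $X_0=0$. Put $\epsilon=2^{-n}$, $t_*=1-\epsilon^2$ and $Y=\epsilon Q_n(X_1)$. Define the deterministic functions
$$v_t=E(X_1-X_t)^2=\int_t^1E\sigma_s^2\,ds,\qquad c_t=\frac{E\sigma_t}{v_t}\le\frac1{\rho^2(1-t)}.$$
For real $y$, let
$$\Lambda(y)=y\int_0^{t_*}c_t\,dB_t-\int_0^{t_*}c_tX_t\,dB_t-\frac12\int_0^{t_*}c_t^2(y-X_t)^2\,dt.$$
For fixed $y$, $e^{\Lambda(y)}$ is a stochastic exponential, so $Ee^{\Lambda(y)}\le1$. If $\pi$ is the mass function of $Y$, then
$$E\big[\pi(Y)e^{\Lambda(Y)}\big]\le\sum_y\pi(y)Ee^{\Lambda(y)}\le1.$$
Jensen's inequality gives $H(Y)\ge E\Lambda(Y)$.

By the Itô isometry, $E[X_1\int_0^{t_*}c_t\,dB_t]=\int_0^{t_*}c_tE\sigma_t\,dt$. Since $|Y-X_1|\le\epsilon$ and $v_t\le1-t$,
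$$\begin{aligned}H(Y)&\ge\int_0^{t_*}c_tE\sigma_t\,dt-\epsilon\Big(\int_0^{t_*}c_t^2\,dt\Big)^{1/2}-\frac12\int_0^{t_*}c_t^2(\sqrt{v_t}+\epsilon)^2\,dt\\&\ge\frac12\int_0^{t_*}\frac{(E\sigma_t)^2}{v_t}\,dt-\frac4{\rho^4}.\end{aligned}$$
The inequality $(\sigma_t-\rho)(1-\sigma_t)\ge0$ gives $(1+\rho)E\sigma_t\ge E\sigma_t^2+\rho\ge2\sqrt{\rho E\sigma_t^2}$. This is Kantorovich's inequality $(E\sigma_t)^2\ge(1-k^2)E\sigma_t^2$. As $E\sigma_t^2=-v_t'$ almost everywhere,
$$H_n(X_1)\ge\frac{1-k^2}2\log\frac{v_0}{v_{t_*}}-\frac4{\rho^4}\ge(1-k^2)\log(\rho2^n)-\frac4{\rho^4}.$$
Letting $n\to\infty$ proves the bound.

**The lower bound on $1-d$ as $\rho\to1$.** Put $a=(1+\rho^2)/2$ and $\eta=(1-\rho^2)/(1+\rho^2)$, so that $\eta\sim2k$. Let $X_0$ be uniform on $[0,1)$, and let
$$\sigma_t^2=a\big(1-\eta\,b(t,X_t)\big),$$
where $|b|\le1$ and $b$ is Lipschitz in $x$. This defines an admissible process.

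For an integer $l\ge1$, write $\chi_l(x)=\cos(2\pi lx)$ and $\lambda_l=2\pi^2al^2$. Itô's formula and $E\chi_l(X_0)=0$ give
$$E\chi_l(X_t)=\eta\int_0^t\lambda_le^{-\lambda_l(t-s)}E\big[b(s,X_s)\chi_l(X_s)\big]\,ds.\tag{10}$$
In particular, $|E\chi_l(X_t)|\le\eta$ for all $l\ge1$ and all $t$.

Fix a Fejér mean $\beta=\sum_{l\text{ odd}}\beta_l\chi_l$ of the function $\operatorname{sgn}\chi_1$. Then $|\beta|\le1$, and $\beta_1$ can be taken arbitrarily close to $4/\pi$. Let $u=(\log16)/15$. For $j=1,\dots,J$, set
$$b(t,x)=\beta(4^jx)\quad\text{when }u<\lambda_{4^j}(1-t)\le16u,$$
and set $b=0$ at other times. These time windows are disjoint and lie in $[0,1]$.

The product $\beta(4^ix)\chi_{4^j}(x)$ is a cosine polynomial whose coefficients have absolute sum at most $\sum_l|\beta_l|$. Because $\beta$ has only odd harmonics, its constant term is $\beta_1/2$ if $i=j$, and $0$ otherwise. Thus (10) gives
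$$E\chi_{4^j}(X_1)=\gamma\eta+O(\eta^2),\qquad\gamma=\frac{\beta_1}2\big(e^{-u}-e^{-16u}\big).$$
Here and below the implied constants depend only on $\beta$.

For small $\eta$, the Riesz product
$$r(x)=\prod_{j=1}^J\big(1+2\gamma\eta\,\chi_{4^j}(x)\big)$$
is a probability density on $[0,1)$. Expanding the logarithm and using $\chi_l^2=(1+\chi_{2l})/2$, we get
$$E\log r(X_1)=J\big(\gamma^2\eta^2+O(\eta^3)\big).$$
The function $\log r$ varies by $O(1)$ on each interval of length $4^{-J}$. Apply Gibbs' inequality to the fractional part of $X_1$, giving each such dyadic interval its $r$-mass. Since $H_0(X_1)\le4$,
$$\ell_{2J}\le H_{2J}(X_1)\le J\log4-E\log r(X_1)+O(1).$$
Letting $J\to\infty$ gives $1-d\ge\gamma^2\eta^2/\log4-O(\eta^3)$. Now let $\rho\to1$, and then $\beta_1\to4/\pi$. We obtain
$$\liminf_{\rho\to1}\frac{1-d}{k^2}\ge\frac{16}{\pi^2\log4}\Big(\frac{15}{16}\Big)^216^{-2/15}>0.71.$$

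**A profile for small $\rho$.** Both halves of statement 3) use one explicit function, which approximates the self-similar profile studied in [13], [15], [16].

We have $F'=1-wF$. At a positive critical point, $F''=-F<0$, and $F$ vanishes at infinity. So $F$ increases on $[0,w_*]$, decreases afterwards, and satisfies $F(w_*)=1/w_*$.

Put $\alpha=c_*\rho$ and $z_0=w_*\rho$. Define an even continuous function $f$ by
$$f'(z)=-c_*F(z/\rho)\quad(0\le z\le z_0),\qquad f(z)=\sqrt{\frac2\pi}\int_{z-z_0}^\infty e^{-v^2/2}\,dv\quad(z\ge z_0).$$
At $z_0$, both formulas give $f'=-\sqrt{2/\pi}$ and $f''=0$, so $f\in C^2$. The function decreases in $|z|$ and satisfies $|f'|\le1$. On $[-z_0,z_0]$ it is concave, with $1\le f\le1+\alpha$. On each outer half-line it is convex, with $f(z)\le e^{-(|z|-z_0)^2/2}$. Direct differentiation gives
$$\begin{aligned}\rho^2f''+zf'&=-\alpha&&(|z|\le z_0),\\f''+zf'&=-\alpha e^{-(|z|-z_0)^2/2}&&(|z|\ge z_0).\end{aligned}\tag{11}$$

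For a fixed point $x$ and horizon $t_1$, let $\zeta_t=(X_t-x)/\sqrt{t_1-t}$. Itô's formula reads
$$df(\zeta_t)=\frac{\sigma_t^2f''(\zeta_t)+\zeta_tf'(\zeta_t)}{2(t_1-t)}\,dt+\frac{\sigma_tf'(\zeta_t)}{\sqrt{t_1-t}}\,dB_t.\tag{12}$$
In the rest of this appendix, $L=\log(1/\rho)$ is large.

**The lower bound as $\rho\to0$.** Let $\alpha'=\alpha/(1+\alpha)$. By (11) and the sign of $f''$,
$$\sigma^2f''+zf'\le-\alpha'f\qquad\text{for all }\sigma\in[\rho,1]\text{ and all }z.$$
Given $r>0$, take $t_1=1+(r/\rho)^2$. By (12), $(t_1-t)^{-\alpha'/2}f(\zeta_t)$ is a supermartingale on $[0,1]$. Since $f\ge1$ on $[-\rho,\rho]$, every admissible process satisfies
$$\Pr(|X_1-x|\le r)\le(1+\alpha)(r/\rho)^{\alpha'}.\tag{13}$$

Choose $m=\lceil L^2\rceil$, $M=\lceil\rho^{-2}\rceil$ and $r=M2^{-m}$. Write the right side of (13) as $1-p$. Since $\log(r/\rho)=-m\log2+O(L)$,
$$p=\alpha m\log2\,\big(1+O(1/L)\big).$$
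In particular, $0<p<1/3$.

Let $X$ be admissible with deterministic $X_0$, and let $t=1-4^{-m}$. There are $M$ partitions of the line into half-open intervals of length $r$ with endpoints in $2^{-m}\mathbb Z$. We have $E|Q_m(X_1)-Q_m(X_t)|\le2$. By averaging, one of these partitions separates $X_1$ from $X_t$ with probability at most $2/M\le2\rho^2$.

Each interval of this partition contains $X_1$ with probability at most $1-p$. Hence some union $A$ of its intervals satisfies
$$p\le\Pr(X_1\in A)\le1-p.$$
Indeed, take one interval of probability at least $p$ if there is one. Otherwise, add intervals until the total first reaches $p$.

The indicator $1_A(X_1)$ is a function of $Q_m(X_1)$. With $H_b$ the binary entropy, Fano's inequality gives
$$I(Q_m(X_1);X_t)\ge H_b(p)-H_b(2\rho^2).$$
The first inequality in (3) therefore gives $\ell_{m+n}\ge\ell_n+H_b(p)-H_b(2\rho^2)$ for every $n$. It follows that
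$$d\ge\frac{p\log(1/p)-H_b(2\rho^2)}{m\log2}=\alpha\big(L-O(\log L)\big).$$

**The upper bound as $\rho\to0$.** Choose a Lipschitz function $\varsigma:\mathbb R\to[\rho,1]$ that equals $\rho$ for $|z|\le z_0$ and $1$ for $|z|\ge z_0+\rho^2$. Between these ranges, $0\le f''\le\rho^2$. So (11) gives
$$\varsigma^2f''+zf'\ge-\alpha-\rho^2\quad\text{everywhere}.\tag{14}$$

We construct $X$ together with a piecewise constant target $A_t$, starting from $X_0=A_0=0$. For $t<1-4^{-n}$, let
$$\zeta_t=\frac{X_t-A_t}{\sqrt{1-t}},\qquad dX_t=\varsigma(\zeta_t)\,dB_t.$$
For $j=0,\dots,n-1$, call the times with $2^{-j-1}<\sqrt{1-t}\le2^{-j}$ *epoch $j$*. Whenever $|\zeta_t|$ reaches $L$ in epoch $j$, move the target by the integer multiple of $2^{-j}/L$ that brings it closest to $X_t$. After time $1-4^{-n}$, freeze the target and use volatility $1$.

Each move uses an integer of absolute value at most $L^2+1$. It resets $|\zeta_t|$ to at most $1/L$, and so raises $f(\zeta_t)$ by at least
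$$f(1/L)-f(L)\ge1-2/L.$$
Let $N_j$ be the number of moves in epoch $j$. The process $f(\zeta_t)$ starts at the maximum of $f$, so its net change is nonpositive. By (12) with $t_1=1$ and by (14),
$$(1-2/L)\sum_jEN_j\le(\alpha+\rho^2)\int_0^{1-4^{-n}}\frac{dt}{2(1-t)}=(\alpha+\rho^2)\,n\log2.$$
This bound is first obtained by stopping after finitely many moves, which also shows that the moves do not accumulate. The average of the $EN_j$ is thus at most
$$\nu:=\frac{(\alpha+\rho^2)\log2}{1-2/L}.$$

A nonnegative integer variable of mean $x$ has entropy at most $\psi(x)=(1+x)\log(1+x)-x\log x$, and $\psi$ is increasing and concave. The final target $A_1$ is determined by the $N_j$ and the integers used in the moves. Therefore
$$H(A_1)\le n\psi(\nu)+n\nu\log(2L^2+3).$$
Finally, $E|X_1-A_1|\le(L+1)2^{-n}$, so Lemma 1(a) gives $H_n(X_1)\le H(A_1)+L+3$. Letting $n\to\infty$, we obtain
$$d\le\frac{\psi(\nu)+\nu\log(2L^2+3)}{\log2}=\alpha\big(L+O(\log L)\big).$$
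This completes the proof of Theorem 5. ∎

## Appendix D: Proof of Theorem 6

After division by $\overline\sigma$, the variables satisfy (1) and take finitely many values in a fixed lattice. This is all that we use.

Under every law, $S_n$ is a lattice variable of variance at most $n$. Hence $\hat H(S_n)\le\frac12\log n+O(1)$. Under a product of identical laws, its atoms are $O(n^{-1/2})$ by [24], which gives the reverse bound.

For $\check H$, we first express entropy through Lipschitz test functions. Fix $m\ge1$. Let $\Phi_m$ consist of the $2^m$-Lipschitz functions $\varphi$ with $\sum_{i\in\mathbb Z}e^{-\varphi(2^{-m}i)}\le1$. For integrable $U$, Gibbs' inequality gives
$$H_m(U)\le E\varphi(U)+1\quad\text{for every }\varphi\in\Phi_m.\tag{15}$$
Conversely, let $q$ be the mass function of $Q_m(U)$, and set
$$\varphi(x)=1+\inf_j\{-\log q(j)+|2^mx-j|\}.$$
This function belongs to $\Phi_m$ and satisfies
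$$E\varphi(U)\le H_m(U)+2.\tag{16}$$

The $2^m$-Lipschitz functions vanishing at $0$ are totally bounded in the norm $\sup_x|\varphi(x)|/(1+x^2)$. All second moments involved are at most $1$, so the convergence in Theorem 2 is uniform over this class. Thus there is $n_0\ge4^m$ such that
$$\big|\mathcal E[\varphi(x+S_n/\sqrt n)]-\mathcal E[\varphi(x+Z)]\big|\le1\tag{17}$$
for all $n\ge n_0$, $x\in\mathbb R$ and $\varphi\in\Phi_m$.

For such $n$, put $n'=\lceil n/4^m\rceil$. Under every law,
$$2^mE|S_n-S_{n-n'}|/\sqrt n\le2.\tag{18}$$

*Lower bound.* By (15)–(17), every law satisfies $H_m(S_n/\sqrt n)\ge\ell_m-4$. By (18) and Lemma 1(a),
$$H(S_n)=I(S_n;S_{n-n'})+H(S_n\mid S_{n-n'})\ge\ell_m-8+\check H(S_{n'}).\tag{19}$$

*Upper bound.* Define $G_n=\sup_U\inf H(U+S_n)$. The supremum is over lattice variables $U$ confined to a half-open interval of length $\sqrt n$. The infimum is over the allowed laws of $(\xi_1,\dots,\xi_n)$, chosen separately for each value of $U$. Clearly $\check H(S_n)\le G_n<\infty$.

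Translate $U$ so that it lies in $[0,\sqrt n)$. By the definition of $g_m$ and by (16), there are an admissible $X$ and a function $\varphi\in\Phi_m$ with
$$X_0\sim U/\sqrt n,\qquad E\varphi(X_1)\le g_m+3.$$
For each value $u$ of $U$, choose the law that minimizes $E\varphi((u+S_n)/\sqrt n)$. Then (15) and (17) give
$$H_m\big((U+S_n)/\sqrt n\big)\le g_m+5.$$

Keep these laws for the first $n-n'$ steps only. By (18), the variable $Q_m((U+S_{n-n'})/\sqrt n)$ has entropy at most $g_m+9$. Given this variable, $U+S_{n-n'}$ lies in an interval of length $2^{-m}\sqrt n\le\sqrt{n'}$. Optimizing the remaining steps on each such interval gives
$$G_n\le g_m+9+G_{n'}.\tag{20}$$

For fixed $m$, we can iterate (19) and (20) a total of $\log n/(m\log4)+O(1)$ times. All limit points of $\check H(S_n)/\log n$ therefore lie between
$$\frac{\ell_m-8}{m\log4}\quad\text{and}\quad\frac{g_m+9}{m\log4}.$$
By (6), both numbers tend to $d/2$ as $m\to\infty$. ∎

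## Appendix E: Proofs of Theorems 7 and 8

We use the classical coding theorems for memoryless channels with a power constraint, and for memoryless sources of finite variance [22, Chs. 7 and 9].

**Proof of Theorem 7:**

*Statement 1).* The converse follows by taking the $Z_i$ to be independent standard Gaussians. For achievability, put $s^2=1+N$ and $W_i=Z_i+T_i$. Under every allowed law, conditionally on the message and the past,
$$EW_i=0,\qquad EW_i^2\le s^2,\qquad Ee^{\lambda W_i}\le e^{\lambda^2s^2/2}\quad(\lambda\in\mathbb R).\tag{21}$$

Fix $0<R<\frac12\log(1+P/s^2)$, and let
$$c=\frac{P-2\delta}{\sqrt{P(P+s^2+3\delta)}}.$$
Choose $\delta>0$ so small that both $\theta=c-\delta$ and $\theta=1-\delta/P$ are positive and satisfy $R<-\frac12\log(1-\theta^2)$.

Draw $2\lceil e^{nR}\rceil$ independent uniform points on the sphere of radius $\sqrt{nP}$. A cap on which the cosine with a given direction is at least $\theta$ has measure at most $(1-\theta^2)^{(n-1)/2}$. For $\theta=c-\delta$, a given cap therefore contains $n$ or more points with probability $e^{-\Omega(n^2)}$. Take a union bound over a $\delta$-net of at most $(3/\delta)^n$ directions. Then delete each point that has inner product at least $n(P-\delta)$ with another point. The expected fraction deleted tends to zero.

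For large $n$, this gives a code of rate at least $R$ with two properties:

- For every $y\ne0$, the list $\mathcal L(y)$ of codewords having cosine at least $c$ with $y$ has fewer than $n$ members.
- Distinct codewords satisfy $\langle x,x-x'\rangle>n\delta$.

The decoder maximizes the inner product with the output. Suppose that $x$ is sent, and put
$$y^t=x+(W_1,\dots,W_t,0,\dots,0).$$
By (21) and the Chebyshev and Doob inequalities, the event
$$\max_i|W_i|\le n^{1/4},\qquad\|W\|^2\le n(s^2+\delta),\qquad\max_t|\langle y^t-x,x\rangle|\le n\delta\tag{22}$$
has probability tending to one, uniformly over messages and allowed laws.

Assume that (22) holds and that an error occurs. For some $x'\ne x$, the process $\Gamma_t=\langle y^t,x-x'\rangle$ then starts above $n\delta$ and ends at or below $0$. Its steps are at most $n\delta/2$ for large $n$. At the first time $t$ with $\Gamma_t\le n\delta$, we have
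$$\Gamma_t\ge n\delta/2,\qquad\langle y^t,x'\rangle\ge n(P-2\delta),\qquad\|y^t\|^2\le n(P+s^2+3\delta).$$
Thus $x'\in\mathcal L(y^t)$ and $\Gamma_n-\Gamma_t\le-n\delta/2$.

For each fixed $t$, the list $\mathcal L(y^t)$ is determined by the past. By (21) and $\|x-x'\|^2\le4nP$, each of its members produces such a decrease with conditional probability at most $\exp(-n\delta^2/(32s^2P))$. A union bound over at most $n^2$ pairs of a time and a list member proves statement 1).

*Statement 2).* Theorem 3 and Lemma 1(c) show that, for $Z\sim\mu\in\mathcal G$,
$$h(Z+T)\ge-\frac{1-d}2\log\frac1N-K.\tag{23}$$
For $\mu=\mu^*$, the reverse inequality holds with $+K$ in place of $-K$.

For the lower bound, take the $Z_i$ to be independent with law $\mu^*$ and independent of the message. A Gaussian input of variance $P$ has mutual information at least $\frac12\log(2\pi eP)-h(Z+T)$. The classical coding theorem gives the claim.

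For the upper bound, choose for each code an allowed law under which the error probability tends to zero. The noise is conditionally centered, so
$$h(Y^n)\le\frac n2\log\big(2\pi e(P+2)\big).$$
Also,
$$h(Y^n\mid\mathsf M)\ge\sum_ih(Z_i+T_i\mid\mathsf M,Z^{i-1},T^{i-1}),$$
and (23) bounds each term from below. Fano's inequality gives the claim.

*Statement 3).* Keep the memoryless noise law $\mu^*$. The decoder can add Gaussian noise of any variance $N\in(0,1]$ and use a code from statement 2). Fixing a suitable realization of the added noise makes the decoder deterministic without increasing the error probability. Since $d<1$, the achievable rate tends to infinity as $N\to0$. ∎

**Proof of Theorem 8:**

For the maximum criterion, the converse is that of the standard Gaussian source. For achievability, fix $\delta>0$. By [23], the ball of radius $\sqrt{n(1+\delta)}$ can be covered by
$$\exp\Big(\frac n2\log\frac{1+\delta}D+o(n)\Big)$$
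balls of radius $\sqrt{nD}$. Use their centers and the origin as codewords. Conditionally on the past, $EZ_i^2\le1$ and $EZ_i^4\le3$. Chebyshev's inequality shows that the source leaves the large ball with probability $O(1/n)$, uniformly over the allowed laws. By the Cauchy–Schwarz inequality, this event contributes $o(1)$ to the distortion. Now let $\delta\to0$.

For the minimum criterion, choose $m$ with $4^{-m}<D\le4^{1-m}$. For the memoryless source $\mu^*$, the test channel $z\mapsto2^{-m}Q_m(z)$ has distortion below $D$. Hence
$$R^{\min}(D)\le H_m(\mu^*)\le\frac d2\log\frac1D+K.$$

Conversely, consider a code with $M$ codewords and an allowed law under which its distortion is at most $2D$. The chain rule and conditioning on the past give
$$H(Q_m(Z_1),\dots,Q_m(Z_n))\ge n\ell_m.$$
Let $\hat Z_i$ be the reproduction symbols. By Lemma 1(a),
$$\log M\ge n\ell_m-\sum_i\big(2+2^mE|Z_i-\hat Z_i|\big)\ge n\big(\ell_m-2-2^m\sqrt{2D}\big)\ge n(\ell_m-5).$$
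Equation (6) completes the proof. ∎
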